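# Undecidability of step size stabilization in the inertial self-adaptive single projection method for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial Tseng method of Thong, Ngan and An shrinks its step size whenever a local Lipschitz test fails, so the step size is constant after some iteration $N$. We ask whether $N$ can be bounded from the data and show that, in exact arithmetic, it cannot. For every rational choice of the parameters we construct one strongly monotone linear variational inequality for which it is undecidable, given the starting points, whether the step size is ever reduced. For uniformly random starting points on this problem, $\mathbb E\,\phi(N)=\infty$ for every computable, nondecreasing, unbounded $\phi$, and the probability of a reduction is a noncomputable number. If the inertial parameter is at most $1/4$, the condition number can be taken arbitrarily close to $1$, and then every run converges linearly. When the problem is part of the input, undecidability persists for the starting point $(1,\dots,1)$ and for 99% of the unit cube.

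*2020 Mathematics Subject Classification.* 65K15, 90C33, 03D35.

*Keywords.* Inertial method, Tseng's extragradient method, self-adaptive step size, variational inequality, undecidability.

## 1. Introduction

Let $C\subset\mathbb R^m$ be nonempty, closed and convex, and let $F:\mathbb R^m\to\mathbb R^m$ be $L$-Lipschitz. We consider the variational inequality problem **(VI)**:

$$\text{find } x^*\in C \text{ such that } \langle Fx^*,y-x^*\rangle\ge0\quad\text{for all } y\in C.$$

Korpelevich's extragradient method [10] uses two projections per iteration, and Tseng's method [16] uses one. Their classical step sizes depend on $L$. Self-adaptive rules remove this dependence, and they are often combined with the inertial step of [1]; see, for example, [4].

Thong, Ngan and An [15] combine the inertial Tseng method with a rule taken from Hai [9]: the step size is multiplied by $\delta<1$ after each failure of a local Lipschitz test. The number of failures has an explicit bound, so there is an index $N$ after which the step size is constant. Both convergence proofs in [15] start from this index, and it appears in the constant of their $R$-linear estimate. This raises a question that we have not found in the literature.

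*How late can the last reduction of the step size occur, and can one ever know that it has occurred?*

We answer it for strongly monotone linear problems on products of lines and half-lines, with rational data and parameters, in exact arithmetic.

- On one fixed problem, it is undecidable from the starting points whether the step size is ever reduced (Theorem 3.8). The simulation behind this works on open sets of starting points. Consequently, from a uniformly random start, even $\log\log(N+3)$ has infinite expectation (Corollary 3.9).
- Under a parameter condition that holds whenever the inertia is at most $1/4$, the condition number can be arbitrarily close to $1$. Every run then converges linearly and changes its step size at most once. For the same problem with a constant step size, the exact linear rate is not computable (Theorem 4.1).
- If the problem is part of the input, undecidability holds for typical starting points (Theorem 5.1).

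The closest earlier results concern other dynamical systems. Saturated linear systems simulate Turing machines [14], and their stability is undecidable [3]. Gamarnik and Katz [7] proved that stability of a given fluid path of the Skorokhod problem on an orthant is undecidable. Their reduction uses a prescribed initial state and a dimension that grows with the simulated machine. Replicator dynamics in games are Turing complete [2], and fixed point iterations for computable nonexpansive maps need not have computable rates [12]. Over a fixed number of iterations, by contrast, first-order methods for quadratic programs can be verified exactly [13].

Our setting is more rigid than those of [3, 7, 14], since the iteration is prescribed and its matrix may be required to be almost scalar. The starting observation is that the step size test is scale invariant: it sees the direction of the error, and this direction can keep computing while the error tends to zero. We borrow the idea of two registers updated alternately by a clock from Branicky [5]; for robust versions see [8]. No convergence theorem from [15] is used.

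Section 2 collects preliminaries. Section 3 contains the construction and the main theorem. Section 4 treats well-conditioned problems and convergence rates, and Sect. 5 treats typical starting points. Conclusions are given in Sect. 6.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $P_C$ for the projection onto $C$. The positive part $s_+=\max\{s,0\}$ is applied to vectors coordinatewise. A matrix is *positive definite* if its symmetric part is. The letter $c$ denotes positive constants that may change from line to line.

A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$. Each nonhalting state has one of two instructions. The first increments a counter and jumps to another state. The second tests a counter, decrements it if it is positive, and jumps according to the outcome. In the halting state the configuration does not change.

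**Lemma 2.1** ([11]). *There is a counter machine, started in a fixed nonhalting state with counters $(k,0,\dots,0)$, such that the set $\mathcal H$ of inputs $k\in\mathbb N$ on which it halts is undecidable.*

We fix this machine and denote by $T(k)\ge1$ its halting time on $k\in\mathcal H$.

**Lemma 2.2.** *Let $\sigma\in[0,1)$ and $0\le\theta_-\le\theta_+<1$. Assume that* (i) *$\sigma<1/2$, or* (ii) *$1-\theta_-<(1-\sigma)^3/3$. Then there are a norm $\|\cdot\|_*$ on $\mathbb R^2$ and $\gamma<1$ such that*

$$\big\|\big(\theta(s+\sigma(s-s')),\,s\big)\big\|_*\le\gamma\|(s,s')\|_*\qquad\forall s,s'\in\mathbb R,\ \theta\in[\theta_-,\theta_+].$$

*Proof.* Put $v=s-s'$ and $p=(s-\sigma s')/(1-\sigma)$, and mark the corresponding quantities of the image by $^+$. We have

$$\bar s:=s+\sigma v=\sigma s+(1-\sigma)p=p-\tfrac{\sigma^2}{1-\sigma}v,$$

and

$$s^+=\theta\bar s,\qquad v^+=\sigma v-(1-\theta)\bar s,\qquad p^+=\theta p-(1-\theta)\tfrac{\sigma}{1-\sigma}s=p-\tfrac{1-\theta}{1-\sigma}\bar s .$$

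In case (i), the norm $\max\{|s|,|p|\}$ contracts by the factor $\theta_++(1-\theta_+)\sigma/(1-\sigma)<1$. In case (ii),

$$|p^+|+\tfrac12|v^+|\le\Big(1-\frac{1-\theta}2\Big)|p|+\Big(\sigma+\frac{3(1-\theta)}{(1-\sigma)^2}\Big)\frac{|v|}2,$$

so the norm $|p|+|v|/2$ works. □

## 3. Stabilization of the step size

We work under the following conditions.

**Condition 3.1.** *The set $C$ is a product of copies of $\mathbb R$ and $\mathbb R_+$, and $Fx=Mx$ with $M$ rational and positive definite.*

Thus $F$ is strongly monotone, $L=\|M\|$, and the unique solution of **(VI)** is $0$.

**Condition 3.2.** *The parameters $\lambda\in[0,1)$, $\mu,\delta\in(0,1)$ and $\tau_1>0$ are rational.*

**Algorithm 3.3** ([15, Algorithm 3.4]). *Given $z_0,z_1\in\mathbb R^m$, compute for $n\ge1$*

$$u_n=z_n+\lambda(z_n-z_{n-1}),\qquad y_{n+1}=P_C(u_n-\tau_nFu_n),\qquad z_{n+1}=y_{n+1}-\tau_n(Fy_{n+1}-Fu_n).$$

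*Set $\tau_{n+1}=\tau_n$ if*

$$\tau_n\|Fu_n-Fy_{n+1}\|\le\mu\|u_n-y_{n+1}\|,\tag{1}$$

*and $\tau_{n+1}=\delta\tau_n$ otherwise.*

Let $N=N(z_0,z_1)$ be the last index at which (1) fails, with $N=0$ if it never fails. This index is finite because (1) holds whenever $\tau_nL\le\mu$.

For a matrix $A$ put

$$r_A(u)=u-P_C(u-Au),\qquad \mathcal T_A(u)=u-r_A(u)+Ar_A(u),\qquad \chi_A(u)=\|Ar_A(u)\|-\mu\|r_A(u)\|.$$

Let $A=\tau_1M$. Up to its first failure, Algorithm 3.3 is the constant step iteration

$$z_{n+1}=\mathcal T_A(u_n),\qquad u_n=z_n+\lambda(z_n-z_{n-1}),\tag{2}$$

and (1) fails exactly when $\chi_A(u_n)>0$. The three maps above are positively homogeneous. For $\|A\|,\|A'\|\le1$ they satisfy, with an absolute constant $c$,

$$\|\mathcal T_A(u)-\mathcal T_{A'}(u')\|+|\chi_A(u)-\chi_{A'}(u')|\le c\big(\|u-u'\|+\|A-A'\|\,\|u'\|\big).\tag{3}$$

If an invertible linear map $\mathcal D$ commutes with $P_C$, it carries the orbits of (2) for $A$ to those for $\mathcal DA\mathcal D^{-1}$.

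We first choose the main entries of $A$. Write $t(s)=1-s+s^2$. We shall sometimes assume

$$9\lambda<2(1+\lambda)^2\,t(\mu).\tag{4}$$

Since $3/4\le t(\mu)<1$, this holds for every $\mu$ when $\lambda\le1/4$, and it implies $\lambda<1/2$.

**Lemma 3.4.** *There are rational numbers $a\in(0,\mu)$, $b\in(0,1)$ and $\beta>0$ with the following properties, where $t:=t(a)$.*

(a) *We have $t(b)<t$, and the roots of $\zeta^2-t(1+\lambda)\zeta+t\lambda$ are $\rho$ and $\sigma\rho$ with $\rho\in(0,1)$ and $\sigma\in[0,1)$.*

(b) *Lemma 2.2 applies to $\sigma$ and $[\theta_-,\theta_+]=[b/t,\,t(b)/t]$.*

(c) *We have $a^2+t^2\beta^2>\mu^2(1+\beta^2)$. The matrix*

$$A_*=\begin{pmatrix}a&0\\ \pm\beta(t-b)&b\end{pmatrix},\qquad \pm=\operatorname{sign}(b-a),$$

*is positive definite and $\|A_*\|<1$.*

*If* (4) *holds, $A_*$ can be chosen arbitrarily close to $\mu I$.*

*Proof.* Fix $\beta$ with $\beta^2>\mu^2(1+\beta^2)$, and take $a=s$, $b=1-2s$ with $s$ small. Then $t-t(b)=s-3s^2>0$. As $s\to0$ we have $t\to1$, $\sigma\to\lambda$ and $b/t\to1$. This gives (a), case (ii) of Lemma 2.2, and the inequality in (c). The off-diagonal entry of $A_*$ is $O(s)$, so its square is less than $4ab$, and the squared Frobenius norm of $A_*$ is $1-4s+O(s^2)<1$.

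Now assume (4) and fix a small $\beta>0$. Since $t(\mu)>\mu$, the inequality in (c) holds for $a$ near $\mu$. Choose such an $a<\mu$ with $a\ne1/2$, and then choose $b$ near $a$ with $t(b)<t$. If $\lambda=0$, then $\sigma=0$. Otherwise the roots are real and distinct by (4), and $(1+\sigma)^2/\sigma=t(1+\lambda)^2/\lambda>9/2$. Thus $\sigma<1/2$, and case (i) of Lemma 2.2 applies. □

Next we show that (2) can follow the Euler scheme of a piecewise linear vector field. A *network* is a pair of rational matrices $(K,B)$ defining a vector field $f(X)=K(BX)_+$. The rows $\ell_j$ of $B$ are its *gates*.

Let $x$ be an unconstrained vector of the same size as $X$. Give each gate one coordinate $\xi_j$ constrained to $\mathbb R_+$ and one unconstrained coordinate $\xi_j'$. Put $\omega=1-a-b$, so that $(b-a)\omega=t-t(b)>0$. For $\eta\ge0$ define

$$\tilde A(x,\xi,\xi')=\big(ax-\eta^2\omega K(\xi-\xi'),\ \ b\xi+(b-a)Bx,\ \ b\xi'+(b-a)Bx\big).\tag{5}$$

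For an orbit of (2) with this matrix, write $\rho^{-n}z_n=(x_n,\xi_n,\xi_n')$ and set

$$X_n=\frac{x_n-\sigma x_{n-1}}{1-\sigma},\qquad h=\frac{\eta^2\omega^2(1-a)^2}{t(t-b)(1-\sigma)},\qquad \Xi(\ell)=-\ell+\frac{(1-a)(1-b)}{t-b}\,\ell_+ .$$

With $\ell_j=\ell_j(X_n)$ and a weight $\Gamma$ fixed in the next proof, define the error

$$E_n=\Gamma\|x_n-x_{n-1}\|+\sum_j\Big(\big\|(\xi_{n,j}-\Xi(\ell_j),\,\xi_{n-1,j}-\Xi(\ell_j))\big\|_*+\big\|(\xi'_{n,j}+\ell_j,\,\xi'_{n-1,j}+\ell_j)\big\|_*\Big).$$

**Lemma 3.5.** *For each network there are $c_0\ge1$ and $\gamma_0<1$ such that, for all small $\eta\ge0$, every orbit has the following properties.*

(a) *$X_{n+1}=X_n+hKg_n$, where $\|g_n-(BX_n)_+\|_\infty\le c_0E_n$.*

(b) *$E_{n+1}\le\gamma_0E_n+c_0h\|f(X_n)\|$.*

(c) *If $\ell_j(X_n)\le-c_0E_n$ for $n_1\le n\le n_2$, then $\sum_{n=n_1}^{n_2}|g_{n,j}|\le c_0E_{n_1}$.*

*Proof.* For any sequence write $\bar s_n=s_n+\sigma(s_n-s_{n-1})$. Lemma 3.4(a) gives $tu_n=\rho^{n+1}(\bar x_n,\bar\xi_n,\bar\xi_n')$. Put

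$$d_n=\xi_n-\xi_n',\qquad w_n=\big((b-a)B\bar x_n-(1-b)\bar\xi_n\big)_+,\qquad \theta_+=t(b)/t.$$

At the point $(\bar x_n,\bar\xi_n,\bar\xi_n')$, the map $r_{\tilde A}$ equals $\tilde A$ with $w_n$ subtracted from the $\xi$-component. Substituting this into (2) gives

$$\begin{aligned}
x_{n+1}&=\bar x_n+t^{-1}\eta^2\omega K(\omega\bar d_n+w_n),\\
\xi'_{n+1}&=\theta_+\bar\xi'_n-(1-\theta_+)B\bar x_n-t^{-1}\eta^2\omega(b-a)BK\bar d_n,\\
d_{n+1}&=\theta_+\bar d_n+t^{-1}(1-b)w_n .
\end{aligned}\tag{6}$$

First take $\eta=0$ and freeze $B\bar x_n=\ell$. The last two equations then have the equilibrium

$$\xi'=-\ell,\qquad \xi=\Xi(\ell),\qquad d=\frac{(1-a)(1-b)}{t-b}\ell_+,\qquad w=\frac{(1-a)(b-a)\omega}{t-b}\ell_+ .\tag{7}$$

At this equilibrium, $\omega d+w=\alpha\ell_+$ with $\alpha=(1-a)^2\omega/(t-b)$.

Return to general $\eta$ and define $g_n=(\omega\bar d_n+w_n)/\alpha$. The first equation of (6) becomes $X_{n+1}=X_n+hKg_n$. With $v_n=x_n-x_{n-1}$ we have $\bar x_n-X_n=O(\|v_n\|)$. Hence $\bar d_n$ and $w_n$ differ by $O(E_n)$ from their values (7) at $\ell=BX_n$. This proves (a), and it also gives

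$$\|Kg_n\|+\|K\bar d_n\|\le c\big(\|f(X_n)\|+E_n\big).\tag{8}$$

Apart from the term containing $\eta^2$, the coordinate $\xi_{n+1,j}=\xi'_{n+1,j}+d_{n+1,j}$ is a continuous piecewise affine function of $\bar\xi_{n,j}$ with slopes $b/t$ and $\theta_+$. Therefore, for some $\theta\in[b/t,\theta_+]$,

$$\xi_{n+1,j}-\Xi(\ell_j(X_n))=\theta\big(\bar\xi_{n,j}-\Xi(\ell_j(X_n))\big)+O\big(\|v_n\|+h\|K\bar d_n\|\big).$$

The analogous relation holds for $\xi'$. Moving the reference point from $X_n$ to $X_{n+1}$ costs $O(h\|Kg_n\|)$, and $v_{n+1}=\sigma v_n+(1-\sigma)hKg_n$. Lemma 2.2 now gives

$$E_{n+1}\le\max\{\gamma,\ \sigma+c/\Gamma\}\,E_n+c(1+\Gamma)h\big(\|Kg_n\|+\|K\bar d_n\|\big),$$

with $c$ independent of $\Gamma$. Fix $\Gamma$ large, use (8), and take $\eta$ small. This proves (b).

Under the hypothesis of (c), the argument of the positive part in $w_{n,j}$ is $(1-a)\ell_j(X_n)+O(E_n)$. It is nonpositive if $c_0$ is large, so $w_{n,j}=0$ and $d_{n+1,j}=\theta_+\bar d_{n,j}$. The initial values $d_{n_1,j}$ and $d_{n_1-1,j}$ are $O(E_{n_1})$. By Lemma 2.2 they decay geometrically, which proves (c). □

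Property (c) is what makes unbounded computations possible: a gate that is switched off contributes a bounded total error, however long it stays off. Accordingly, we call a sequence $X_{n+1}=X_n+hKg_n$, $n\ge1$, with $0<h\le1/4$ an *approximate orbit* if

- **(O1)** $\|g_n-(BX_n)_+\|_\infty\le1/100$ for all $n$;
- **(O2)** $\sum_{n\in I}|g_{n,j}|\le1/100$ for every gate $j$ and every interval $I$ of indices on which $\ell_j(X_n)\le-1$.

**Lemma 3.6.** *There are a network with two distinguished coordinates $e$ and $\Psi$, a constant $V$, and a computable sequence of rational vectors $X^{(k)}$ with $e=1$, for which the following holds. The row of $K$ belonging to $e$ is zero, and every approximate orbit with $e=1$ and $\|X_1-X^{(k)}\|_\infty\le1/4$ satisfies:*

(a) *$\|f(X_n)\|\le V$ for all $n$. For a given $n$, this needs only* (O1) *at the indices below $n$.*

(b) *$\Psi_n\le1$ for all $n$ if $k\notin\mathcal H$, and for $n\le T(k)$ if $k\in\mathcal H$.*

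(c) *$\Psi_{n+1}-\Psi_n\ge-h/10$ for all $n$. If $k\in\mathcal H$, then $\Psi_{n+1}-\Psi_n\ge9h/10$ for all large $n$.*

*Proof.* We count each step as time $h$, and a speed is an increment divided by $h$. The proof has five steps.

**Step 1: one move of the machine.** Consider vectors $Y=(U,(S_q)_q,(W_i)_i)$, with one coordinate $S_q$ for each state and one coordinate $W_i$ for each counter. Such a vector *represents a configuration with error $\vartheta$* if $U>0$, each $S_q/U$ is within $\vartheta$ of the indicator that the state is $q$, and each $W_i/U$ is within $\vartheta$ of the $i$-th counter.

Let $[s]=\min\{U,(3s-U)_+\}$. If $\vartheta\le1/3$, then $[S_q]$ equals $U$ when the state is $q$ and $0$ otherwise. Likewise $[W_i]$ equals $U$ when the counter is positive and $0$ otherwise.

For each possible transition $\nu$ from a state $q$, including the trivial transition of the halting state, define $I_\nu$ as follows. It is $[S_q]$ if no counter is tested. It is $\min\{[S_q],[W_i]\}$ or $\min\{[S_q],U-[W_i]\}$ for the positive or zero outcome of a test of counter $i$. Let $\Delta_{\nu i}\in\{0,\pm1\}$ be the change of counter $i$ under $\nu$, and put

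$$\Phi(Y)=2\Big(U,\ \Big(\sum_{\nu\text{ leads to }q}I_\nu\Big)_q,\ \Big(W_i+\sum_\nu\Delta_{\nu i}I_\nu\Big)_i\Big).$$

If $\vartheta\le1/3$, then $\Phi(Y)$ represents the next configuration with error $\vartheta$, and its state coordinates are exactly $0$ or $2U$. Let $\Lambda$ be an integer Lipschitz constant of $\Phi$ for the maximum norm.

**Step 2: the network.** The *primary* coordinates $P$ are $e$, a clock $(p_1,p_2)$, two registers $Y^+$ and $Y^-$, and $\Psi$. Define

$$\varphi^\pm_{i,\varsigma}(P)=\min\big\{\pm p_1,\ \pm p_2,\ \varsigma\big(\Phi_i(Y^\mp)-Y_i^\pm\big)\big\},\qquad\varsigma\in\{1,-1\}.$$

Minima can be expressed by positive parts. Hence there are rational linear forms $\pi_j$ and $\tilde\varphi^\pm_{i,\varsigma}$ such that

$$Z_j^*(P)=\big(\pi_j(P,Z_1^*,\dots,Z^*_{j-1})\big)_+,\qquad \varphi^\pm_{i,\varsigma}(P)=\tilde\varphi^\pm_{i,\varsigma}(P,Z^*(P)).$$

Introduce a further coordinate $Z_j$ for each $j$. Put $\operatorname{sat}(s)=s_+-(s-e)_+$ and $\operatorname{sg}(s)=(s+e)_+-(s-e)_+-e_+$. With integers $D,D'$ to be chosen, the field $f$ is

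$$\begin{aligned}
&\dot e=0,\qquad \dot p_1=\operatorname{sg}(p_1)-2\operatorname{sg}(p_2),\qquad \dot p_2=2\operatorname{sg}(p_1)+\operatorname{sg}(p_2),\\
&\dot Y_i^\pm=\operatorname{sat}\big(\tilde\varphi^\pm_{i,1}(P,Z)-De\big)-\operatorname{sat}\big(\tilde\varphi^\pm_{i,-1}(P,Z)-De\big),\\
&\dot\Psi=\operatorname{sat}(S^+_{\rm halt}-D'e),\qquad \dot Z_j=\big(\pi_j(P,Z_1,\dots,Z_{j-1})\big)_+-(Z_j)_++(-Z_j)_+ .
\end{aligned}$$

In $X^{(k)}$ we take $e=1$, $\Psi=0$, $(p_1,p_2)=(R_0+1,1/2)$ and $Z=Z^*(P)$. Both registers represent the initial configuration exactly, with $U=U_0$. The integers $U_0$ and $R_0$ are chosen in Step 4.

Each row of $K$ has absolute sum at most $9$. By (O1), each coordinate therefore moves with the velocity prescribed by $f$, up to an error of $1/10$. In particular the primary speeds are at most $4$. The quantities $\Delta_{j,n}=|Z_{j,n}-Z_j^*(P_n)|$ are initially bounded by a constant, and they satisfy

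$$\Delta_{j,n+1}\le(1-h)\Delta_{j,n}+ch\Big(1+\sum_{i<j}\Delta_{i,n}\Big).$$

By induction on $j$, they are bounded independently of $n,h,k,D,D'$. This proves (a).

Fix $D\ge1$ so that $|\tilde\varphi-\varphi|\le D-1$ along every such orbit, for all the functions $\varphi=\varphi^\pm_{i,\varsigma}$. If $\varphi\le0$, both gates of $\operatorname{sat}(\tilde\varphi-De)$ are at most $-1$. If $\varphi\ge2D$, this saturation equals $1$.

**Step 3: the clock.** Suppose that $p_1=R\ge20D$ and $0\le p_2\le1$ at some index. While $p_1\ge1$ and $p_2\ge0$, the speed of $p_1$ is at most $1.1$, and $p_2$ increases with speed at least $1.9$. So $p_2\ge1$ within time $1$, and at that moment $p_1\ge R-2$.

From then on, while $p_1>0$, the coordinate $p_1$ decreases and $p_2$ increases, both with speed at least $0.9$. The speed of $p_2$ is at least $2.9$ while $p_1\ge1$. The clock therefore leaves the quadrant $\{p_1>0,\ p_2\ge0\}$ at a point with

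$$-1\le p_1\le0,\qquad p_2\ge2.9(R-3)/1.1\ge2R.$$

During this visit, the indices with $\min\{p_1,p_2\}\ge2D$ form an interval, which we call the *core*. It is preceded and followed by periods of length at most $3D$. Its length is at least $(R-2D)/1.1-3D\ge R/2$.

The clock field is invariant under rotation by a right angle, so this argument repeats in each quadrant. Call the $j$-th visit to the first or third quadrant *stage $j$*. Its core has length at least $4^{j-1}R_0/2$. The register $Y^+$ is *active* in odd stages, and $Y^-$ is active in even stages. While a register is inactive, all gates that drive it are at most $-1$. By (O2), each of its coordinates changes by less than $1$ during such a period.

**Step 4: the simulation.** Let $Y^{[j]}$ be the value of the active register at the end of stage $j$. Let $Y^{[0]}$ and $Y^{[-1]}$ be the initial values of $Y^-$ and $Y^+$. In stage $j$ the active register starts within distance $1$ of $Y^{[j-2]}$, and the inactive one stays within distance $1$ of $Y^{[j-1]}$.

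Let $\Delta$ be a coordinate of the difference between the active register and $\Phi(Y^{[j-1]})$. In the core, $\Delta$ moves towards $0$ with speed in $[0.9,1.1]$ whenever $|\Delta|\ge2D+\Lambda$. Its speed never exceeds $1.1$. With $D_1=7D+\Lambda+1$, it follows that

$$|\Delta|\le|\Delta_{\rm start}|+D_1\quad\text{throughout the stage}.\tag{9}$$

Moreover,

$$\|Y^{[j]}-\Phi(Y^{[j-1]})\|_\infty\le D_1,\tag{10}$$

provided that $0.45\cdot4^{j-1}R_0\ge|\Delta_{\rm start}|+4D$ for every coordinate.

Choose $U_0=12D_1(k+3)$ and $R_0=100(k+3)U_0$. We claim, by induction on $j$, that (10) holds, that $2^{j-1}U_0\le U^{[j]}\le2^{j+1}U_0$, and that $Y^{[j]}$ represents the $j$-th configuration with error at most $1/3$.

The counters are at most $k+j$ after $j$ moves. So the induction hypothesis gives $|\Delta_{\rm start}|\le2^{j+2}U_0(k+j+2)+1$, and the proviso holds. The bounds on $U^{[j]}$ follow from $|U^{[j]}-2U^{[j-1]}|\le D_1$. Finally, the perturbation (10) increases the representation error by at most $D_1(k+j+2)/U^{[j]}$. Including the initial perturbation, the total error is at most

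$$\frac{2D_1}{U_0}\sum_{j\ge0}2^{-j}(k+j+2)=\frac{4D_1(k+3)}{U_0}=\frac13 .$$

**Step 5: the halting signal.** Put $D'=2D_1+2$. As long as the $j$-th configuration is not halting, the halting coordinate of $\Phi(Y^{[j-1]})$ is exactly $0$. By (9) and (10), $|S^+_{\rm halt}|\le2D_1+1$ until stage $T(k)$ begins, or forever if $k\notin\mathcal H$. The gates driving $\Psi$ are then at most $-1$, and (O2) gives (b).

If $k\in\mathcal H$, the target of $S^+_{\rm halt}$ in a late odd stage $j$ is $2U^{[j-1]}$. This tends to infinity and exceeds the value of $S^+_{\rm halt}$ at the start of the stage. By (9), $S^+_{\rm halt}$ falls at most $D_1$ below that starting value. Together with (10), this gives $S^+_{\rm halt}\to\infty$, so eventually $\dot\Psi=1$. Since $\dot\Psi\ge0$ always, (c) follows from (O1). □

It remains to make the test (1) detect halting. We call the coordinates of Lemma 3.6 the *machine coordinates*. Extend the network by one coordinate $G$ and two gates:

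- The gate $\Theta=G+\Psi-3e$ drives $G$ through $\dot G=\Theta_+$.
- The gate $\ell_*=G$ has a zero column in $K$. Its constrained coordinate is denoted by $\xi_*$.

Extend $X^{(k)}$ by $G=0$, and form the matrix (5) for the extended network.

Let $\Sigma$ be an invertible rational linear map of the machine coordinates. Let $\mathcal D$ act as $\Sigma$ on them, as $1$ on $G$, as $\beta(t-b)/|b-a|$ on $\xi_*$, and as $\eta>0$ on all other coordinates $\xi_j,\xi_j'$. Then $\mathcal D$ commutes with $P_C$, and

$$A:=\mathcal D\tilde A\mathcal D^{-1}=A_0+\eta A_1 .\tag{11}$$

Here $A_1$ does not depend on $\eta$. The matrix $A_0$ is the direct sum of $aI$ on the machine coordinates, $A_*$ on $(G,\xi_*)$, and $bI$ on the rest. For an orbit of (2) with matrix $A$, we compute $X_n$ and $E_n$ from $\rho^{-n}\mathcal D^{-1}z_n$.

**Lemma 3.7.** *There are $\varepsilon_1,\eta_1>0$, computable from $\Sigma$, such that the following holds for $0<\eta\le\eta_1$. The matrix $A$ is positive definite and $\|A\|<1$. Suppose that an orbit of* (2) *satisfies, for some $k$ and $n_0$,*

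$$e(X_{n_0})=1,\qquad\|X_{n_0}-X^{(k)}\|_\infty<\varepsilon_1,\qquad E_{n_0}<\varepsilon_1 .\tag{12}$$

(a) *If $k\notin\mathcal H$, then $\chi_A(u_n)<0$ for all $n\ge n_0$, and $\|z_n\|^{1/n}\to\rho$.*

(b) *If $k\in\mathcal H$, then $\chi_A(u_n)<0$ for $n_0\le n<n_0+T(k)$. Moreover, $\rho^{-n}\chi_A(u_n)\to+\infty$ and $\liminf\|z_n\|^{1/n}\ge\rho(1+h/2)$.*

*Proof.* The assertions about $A$ follow from (11) and Lemma 3.4(c). All constants below are independent of $k$, $n$, $\varepsilon_1$ and $\eta$, and they depend on $\Sigma$ only through upper bounds for $\|\Sigma\|$ and $\|\Sigma^{-1}\|$. Only finitely many smallness conditions are imposed on $\varepsilon_1$ and $\eta$.

**Step 1: the machine runs correctly.** The machine coordinates and the coordinates of their gates form a closed subsystem of (6). Apply Lemma 3.5 to this subsystem. Induction with Lemmas 3.5(b) and 3.6(a) bounds its error by $c(\varepsilon_1+h)$ for all $n\ge n_0$. By Lemma 3.5(a) and (c), the machine part of $X_n$ is an approximate orbit.

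Thus Lemma 3.6 applies. The machine coordinates are $O(n)$ along the orbit, and the full network satisfies

$$E_{n+1}\le\gamma_0E_n+c_0h\big(V+(\Theta_n)_+\big).\tag{13}$$

**Step 2: the test holds before halting.** As long as $\Psi\le1$, induction with (13) and Lemma 3.5(c) gives

$$E_n\le c(\varepsilon_1+h),\qquad|G_n|\le2\varepsilon_1,\qquad\Theta_n\le-1 .$$

Put $\hat u_n=t\rho^{-n-1}u_n=\mathcal D(\bar x_n,\bar\xi_n,\bar\xi'_n)$. Let $u'$ be the image under $\Sigma$ of the machine part of $X_n$, extended by zeros. Since $e=1$, the norm $\|u'\|$ is bounded away from zero, and

$$\|\hat u_n-u'\|\le c(\varepsilon_1+\eta)\|u'\|.$$

On the other hand, $\chi_{A_0}(u')=-a(\mu-a)\|u'\|$. By (3), $\chi_A(u_n)<0$. This proves the first assertions of (a) and (b). If $k\notin\mathcal H$, then $\rho^{-n}\|z_n\|$ lies between a positive constant and $O(n)$, which completes (a).

**Step 3: growth after halting.** Let $k\in\mathcal H$, and suppose that $\Theta_n<1$ for all $n\ge n_0$. Then (13) keeps $E_n$ small, so $G_{n+1}-G_n\ge-h/10$. By Lemma 3.6(c), $\Theta_n\to\infty$, a contradiction.

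Let $n_1\ge n_0$ be the first index with $\Theta_{n_1}\ge1$. Take $c'\ge c_0(V+1)/(1-\gamma_0)$ so large that $E_{n_1}\le\varepsilon_2:=c'(\varepsilon_1+h)$. If $\Theta_n\ge1$ and $E_n\le\varepsilon_2\Theta_n$, then

$$\Theta_{n+1}-\Theta_n\ge h\big(\Theta_n-c_0\varepsilon_2\Theta_n-\tfrac1{10}\big)\ge\tfrac h2\Theta_n,$$

and (13) gives $E_{n+1}\le\varepsilon_2\Theta_n\le\varepsilon_2\Theta_{n+1}$. These inequalities therefore hold for all $n\ge n_1$. In particular $G_n/\Theta_n\to1$, and $G_n$ grows at least like $(1+h/2)^n$. This gives the bound on $\liminf\|z_n\|^{1/n}$.

**Step 4: the test fails.** For $\ell>0$ we have $\Xi(\ell)=a(b-a)\ell/(t-b)$. Let $u^*$ have coordinates $(G,\xi_*)=(1,\pm\beta a)$ and all other coordinates zero. Step 3 gives

$$\limsup_{n\to\infty}\|\hat u_n/G_n-u^*\|\le c(\varepsilon_1+\eta).$$

The constraint on $\xi_*$ is active at $u^*$, because $w>0$ in (7). In the coordinates $(G,\xi_*)$ we therefore have

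$$r_{A_0}(u^*)=a(1,\pm\beta),\qquad A_0r_{A_0}(u^*)=a(a,\pm\beta t).$$

By Lemma 3.4(c), $\chi_{A_0}(u^*)>0$. Hence (3) gives $\liminf\chi_A(\hat u_n)/G_n>0$, which completes (b). □

We can now prove the main result.

**Theorem 3.8.** *Assume Condition 3.2. There are a problem satisfying Condition 3.1, with $\tau_1L<1$, and a computable sequence of open rational cubes $\mathcal B_k\subset[-1,1]^{2m}$ such that, for all $(z_0,z_1)\in\mathcal B_k$,*

$$N(z_0,z_1)=0\quad\text{if }k\notin\mathcal H,\qquad N(z_0,z_1)>T(k)\quad\text{if }k\in\mathcal H .$$

*Consequently, for this fixed problem, no algorithm decides from rational $z_0,z_1$ whether Algorithm 3.3 ever reduces its step size, and no computable function of $z_0,z_1$ bounds $N$.*

*Proof.* Take $\Sigma=I$, a rational $\eta\in(0,\eta_1]$, and $M=A/\tau_1$ with $A$ as in (11). The pair

$$z_0=\mathcal D\big(X^{(k)},\ \Xi(BX^{(k)}),\ -BX^{(k)}\big),\qquad z_1=\rho z_0$$

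has $X_1=X^{(k)}$ and $E_1=0$. Both $X_1$ and $E_1$ are Lipschitz functions of the starting pair. We can therefore compute a rational cube around this pair on which (12) holds with $n_0=1$, after the pair is divided by $e(X_1)>0$. By homogeneity, the cube can be scaled into $[-1,1]^{2m}$. Lemma 3.7 gives the stated alternative.

A decision procedure or a computable bound for $N$, applied to the centre of $\mathcal B_k$, would decide $\mathcal H$. □

Since the cubes have positive volume, the theorem has probabilistic consequences.

**Corollary 3.9.** *For the problem in Theorem 3.8, let $(z_0,z_1)$ be uniformly distributed on $[-1,1]^{2m}$.*

(a) *$\mathbb E\,\phi(N)=\infty$ for every computable, nondecreasing, unbounded $\phi:\mathbb N\to\mathbb N$.*

(b) *The probability $\mathbb P(N>0)$ is not a computable real number.*

*Proof.* (a) Suppose that $\mathbb E\,\phi(N)\le J$ for an integer $J$. Then $\phi(T(k))\le J/\mathbb P(\mathcal B_k)$ for every $k\in\mathcal H$. This gives a computable bound on $T(k)$, which would decide $\mathcal H$.

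(b) We adapt the argument for Chaitin's halting probability [6]. The set $\Omega=\{N>0\}$ is the union of the open sets $\{\chi_A(u_n)>0\}$, where $u_n$ is computed from (2). Each $\chi_A(u_n)$ is a computable function of $(z_0,z_1)$ with a computable Lipschitz constant. So we can enumerate open rational cubes whose union is $\Omega$.

If $\mathbb P(\Omega)$ were computable, we could find a finite union $\Omega'$ of these cubes with $\mathbb P(\Omega')>\mathbb P(\Omega)-\mathbb P(\mathcal B_k)$. The cube $\mathcal B_k$ is either contained in $\Omega$ or disjoint from it. Hence $k\in\mathcal H$ exactly when $\mathcal B_k$ meets $\Omega'$, and this would decide $\mathcal H$. □

**Remark 3.10.** The undecidability uses the run only up to the first failure of (1). It therefore also holds for the rule

$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\mu\|u_n-y_{n+1}\|}{\|Fu_n-Fy_{n+1}\|}\Big\}$$

used in [4], and for backtracking on (1) from the trial step $\tau_1$. It includes the case $\lambda=0$ without inertia.

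## 4. Convergence rate of Algorithm 3.3

We now show that the phenomenon comes neither from ill-conditioning nor from slow convergence.

**Theorem 4.1.** *Assume Condition 3.2 and* (4)*, which holds whenever $\lambda\le1/4$. For every sufficiently small $\varepsilon>0$, the problem in Theorem 3.8 and Corollary 3.9 can be chosen so that*

$$\|\tau_1M-\mu I\|\le\varepsilon .\tag{14}$$

*It then has the following properties.*

(a) *Every run of Algorithm 3.3 reduces its step size at most once.*

(b) *There are $c>0$ and $\gamma_1<1$, depending only on $\lambda,\mu,\delta$, such that every run of Algorithm 3.3 or of the constant step iteration* (2) *satisfies $\|z_n\|\le c\gamma_1^n(\|z_0\|+\|z_1\|)$.*

(c) *There are $\rho<\rho'<1$ such that, for* (2) *started in $\mathcal B_k$, the rate $\limsup\|z_n\|^{1/n}$ equals $\rho$ if $k\notin\mathcal H$ and is at least $\rho'$ if $k\in\mathcal H$. In particular, this rate is not computable from rational starting points.*

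*Proof.* Estimate (14) follows from the last assertion of Lemma 3.4 and from (11), with $\eta$ small. If $\delta(\mu+\varepsilon)\le\mu$, then (1) always holds after one reduction. This proves (a).

At every step, $\tau_nM$ is thus within $\varepsilon$ of $\mu'I$ for some $\mu'\in\{\mu,\delta\mu\}$. The map $\mathcal T_{\mu'I}$ multiplies each coordinate by $\mu'$ or by $t(\mu')$, and these numbers lie in $[0,1)$. Since $\lambda<1/2$, Lemma 2.2(i) applies with $\sigma=\lambda$. Hence the step with matrix $\mu'I$ contracts

$$\Big(\sum_i\|(z_{n,i},z_{n-1,i})\|_*^2\Big)^{1/2}$$

by a fixed factor less than $1$. This norm is equivalent to the Euclidean norm of $(z_n,z_{n-1})$, with constants independent of $m$. By (3), using $\tau_nM$ instead of $\mu'I$ increases the factor by at most $c\varepsilon$. This proves (b).

Assertion (c) follows from Lemma 3.7 with $\rho'=\rho(1+h/2)$, which is less than $1$ by (b). □

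**Remark 4.2.**

- By (14), the ratio of $L$ to the modulus of strong monotonicity is at most $(\mu+\varepsilon)/(\mu-\varepsilon)$.
- If $\tau_1L\le\mu$, the test (1) never fails. Undecidability thus appears as soon as $\tau_1L$ is allowed to exceed $\mu$ by any positive amount.
- Under (4), the undecidability also holds for the problem class of [15, Example 5.1], where $F$ is affine and $C=[-1,1]^m$. Let $x^*$ have entries $-1$ on the constrained coordinates and $0$ on the others, and put $Fx=M(x-x^*)$. By (b), runs started near $x^*$ never meet the other faces of the box, so they are translates of the runs above. It suffices to scale down and translate the cubes $\mathcal B_k$.

## 5. Typical starting points

The cubes in Theorem 3.8 are small. If the problem is part of the input, the starting point needs no such preparation.

**Theorem 5.1.** *Assume Condition 3.2. There is an algorithm which, given $k$, produces a problem satisfying Condition 3.1, with $m\ge300$ and $\tau_1L<1$, that has the following property. For every $z_0=z_1\in[0,1]^m$ whose coordinates have mean at least $1/3$,*

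$$N(z_0,z_1)>0\iff k\in\mathcal H .$$

*If* (4) *holds, one can also require* (14) *for any fixed $\varepsilon>0$.*

These starting points include $(1,\dots,1)$. By Chebyshev's inequality, they fill a proportion at least $1-3/m\ge0.99$ of the cube.

*Proof.* **Step 1: starting near a coordinate vector.** Let $\mathbf e$ be the unit vector of the coordinate $e$. On the machine coordinates define

$$\Sigma x=x-e(x)\big(X^{(k)}-\mathbf e\big),$$

so that $\Sigma X^{(k)}=\mathbf e$. Start (2), with the matrix (11), at $z_0=z_1=\mathbf e$. In the variables of (6), this means that $x_0=X^{(k)}$, $x_1=X^{(k)}/\rho$, and $\xi=\xi'=0$ at both indices.

Consider (6) with these data and $\eta=0$. Then $X_n=\varkappa X^{(k)}$ for all $n$, where $\varkappa=(\rho^{-1}-\sigma)/(1-\sigma)>0$, and $E_n\to0$ by Lemma 3.5(b). Also $\bar x_n$ is a positive multiple of $X^{(k)}$, and $\xi_*$ stays zero.

Choose $n_0$ with $E_{n_0}<\varkappa\varepsilon_1$ for this limiting orbit. As $\eta\to0$, each $u_n$ with $n\le n_0$ tends to a positive multiple of $\mathbf e$, and $\chi_{A_0}(\mathbf e)<0$. We can therefore choose a rational $\eta\in(0,\eta_1]$, and then $\varrho>0$, with the following property. For every $z_0=z_1$ within distance $\varrho$ of $\mathbf e$, the test holds for $n\le n_0$, and (12) holds after division by $e(X_{n_0})>0$. These choices are effective, since they involve finitely many strict inequalities between functions with computable Lipschitz constants. Lemma 3.7 applies to all these starting points and to their positive multiples.

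**Step 2: spreading one coordinate over many.** Let $m_0$ be the dimension of $A$. Replace the coordinate $e$ by $J^2$ unconstrained coordinates, so that $m=J^2+m_0-1$. Let $\iota:\mathbb R^{m_0}\to\mathbb R^m$ be the isometry that sends $\mathbf e$ to $(1/J,\dots,1/J)$ in the new block and keeps the other coordinates. Define

$$\tau_1M=\iota A\iota^{T}+a(I-\iota\iota^{T}).$$

This matrix is rational and positive definite, its norm is less than $1$, and it inherits (14) from $A$. The constant step iteration splits orthogonally into the iteration for $A$ and an unconstrained iteration for $aI$. The iterates of the latter are $O(\rho^n)$.

Let $z\in[0,1]^m$ have mean at least $1/3$. For large $J$, the sum of its new coordinates is at least $m/3-m_0\ge J^2/4$. Hence the $e$-coordinate of $\iota^Tz$ is at least $J/4$, while its other coordinates are at most $1$. Choose $J$ so large that also $4\sqrt{m_0}/J<\varrho$ and $m\ge300$. Then Step 1 applies to $\iota^Tz$.

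Finally, put $r_n=u_n-y_{n+1}$ for the constant step iteration. The quantity $\|\tau_1Mr_n\|^2-\mu^2\|r_n\|^2$ is the sum of the corresponding quantities for the two components. The second component contributes a nonpositive term of size $O(\rho^{2n})$, because $a<\mu$.

If $k\notin\mathcal H$, the first contribution is always negative, so $N=0$. If $k\in\mathcal H$, the first contribution divided by $\rho^{2n}$ tends to $+\infty$, by Lemma 3.7(b). So the test fails at some index, and $N>0$. □

## 6. Conclusions

The number of step size reductions in the self-adaptive inertial Tseng method has an elementary bound, but the time of the last one has no computable bound. This holds on a single strongly monotone linear problem and on open sets of starting points. Under (4), it holds with condition number arbitrarily close to $1$.

These are statements about the infinite run in exact arithmetic. They do not obstruct the computation of approximate solutions, as Theorem 4.1(b) shows. They do show that a complexity estimate which depends on the stabilization index cannot in general be made effective by bounding that index.

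Our matrices are nonsymmetric, the solution violates strict complementarity, and we have not tried to minimize the dimension. Without constraints, the question whether (1) ever fails becomes a sign problem for a linear recurrence sequence. We do not know whether that case is decidable.
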